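# How Fast Can SoPro Be Tuned When Only the Sum of the Costs Is Strongly Convex?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The second-order proximal algorithm SoPro converges linearly even when no local cost is strongly convex. We study what this generality costs. Our measure is the worst-case asymptotic time constant over convex quadratic costs whose sum is strongly convex, at a fixed condition number $\kappa\ge12$. Suppose an $N$-node network has $J\ge2$ nodes at pairwise distance at least $R$. We prove that every fixed choice of penalty, edge weights and proximal matrices has time constant $\Omega(\min\{JR,R^2/\log^2N\})$. This holds in dimension $d\ge2$ for proximal blocks that are node-dependent multiples of the identity, and for arbitrary blocks when $d\ge N^2$. On grids we construct a tuning that matches the bound up to a logarithmic factor. On the square grid, the best time constant is therefore $N^{2/3+o(1)}$. Uniform tunings need order $N$, whereas order $N^{1/2}$ suffices when every local cost is strongly convex. The upper bounds also hold locally for nonquadratic costs with continuous Hessians.**

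***Index Terms*—consensus optimization, second-order method, lower bound, parameter selection, damped wave equation.**

## I. Introduction

This paper concerns networks whose nodes minimize a sum of private convex costs by exchanging vectors with their neighbors. For this task, Wu, Qu and Lu [1] introduced SoPro and proved linear convergence under a strong convexity condition on the *sum* alone. In their Example 2, all nodes but one hold affine costs. SoPro has many parameters: a penalty, a weight on each edge, and a proximal matrix at each node. We ask how far its rate can be improved by using all of them.

On quadratic costs, SoPro includes DQM [2], ESOM-0 [3] and decentralized ADMM [4] as particular tunings. Much is known about tuning ADMM. For strongly convex local costs, Makhdoumi and Ozdaglar [5] give explicit network-dependent rates, and Ma, Li and Giannakis [6] optimize the edge weights. França and Bento [7] establish a square-root speed-up over gradient descent on a specific quadratic consensus problem.

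Less is known when only the sum is strongly convex. The closest work is by Iutzeler *et al.* [8], who express the rate of ADMM on a given instance as a spectral radius. Wu and Lu [9] extend the linear convergence of [1] to a large family of methods. Neither work bounds the rate over all tunings. Lower bounds for general algorithms, such as [10], [11], cannot detect the effect studied here. At a fixed condition number, multi-consensus methods [12] need only $O(\sqrt\chi)$ rounds per digit of accuracy, where $\chi$ is the condition number of the network.

We show that SoPro cannot in general reach this square-root dependence. The contributions are as follows.

1) We prove a lower bound for every connected graph and every fixed tuning, whether or not it satisfies the parameter condition of [1]. It requires $\kappa\ge12$, and either scalar proximal blocks with $d\ge2$ or arbitrary blocks with $d\ge N^2$.
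2) We give an explicit nonuniform tuning. On $\nu$-dimensional grids, with $\kappa$ and $\nu$ fixed, its time constant is $O(N^{2/(\nu+1)})$. The lower bound shows that this exponent is optimal.
3) On the square grid, this tuning beats every uniform tuning by a factor of order $N^{1/3}$. It is still polynomially slower than what strongly convex local costs allow.

The proofs treat SoPro as a discretized wave equation in which the local Hessians provide the friction. If two low natural frequencies are close, singular Hessians can be oriented so that one combination of the two vibrations meets no friction. A fast tuning must therefore keep the low frequencies apart, while the geometry of the graph forces many of them to exist. Testing damping on narrow frequency bands is a standard idea in the control of waves [13]. Other borrowed tools are credited where they are used.

Section II defines the problem and Section III gives the tuning. Section IV contains the bounds, Section V evaluates them on grids, and Section VI concludes.

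Notations: For a real symmetric $A$ and a complex vector $x$, we write $\|x\|_A^2=x^*Ax$, even when $A$ is indefinite. The Euclidean and operator norms are $\|\cdot\|$, and $\mathrm i$ is the imaginary unit. A vector $\mathbf x\in\mathbb C^{Nd}$ has blocks $x_1,\dots,x_N$. The subspace of vectors with equal blocks is $S$.

## II. Problem Formulation

### A. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be connected and undirected, with $N\ge2$ nodes. The nodes minimize $\sum_if_i(x)$ over $x\in\mathbb R^d$. A *tuning* consists of a penalty $\rho>0$, edge weights $p_{ij}>0$ with Laplacian $P$, and a symmetric matrix $D=\mathrm{diag}(D_1,\dots,D_N)$ with $d\times d$ blocks. Put

$$L=\rho P\otimes I_d,\qquad K=D-L,\qquad w_i=\rho[P]_{ii},$$

and let $\lambda_L$ be the smallest nonzero eigenvalue of $L$. With $f(\mathbf x)=\sum_if_i(x_i)$ and $\mathbf q^0\in S^\perp$, SoPro is

$$\begin{aligned}\mathbf x^{k+1}&=\mathbf x^k-(\nabla^2f(\mathbf x^k)+D)^{-1}(\nabla f(\mathbf x^k)+L\mathbf x^k+\mathbf q^k),\\ \mathbf q^{k+1}&=\mathbf q^k+L\mathbf x^{k+1}.\end{aligned}\tag{1}$$

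The method requires $\nabla^2f+D\succ0$. Any one local cost may be affine, so we assume $D\succ0$ throughout. We do not assume $K\succeq0$.

### B. Worst-Case Time Constant

Given $M>0$ and $\kappa\ge2$, let $\mathcal B$ be the set of real symmetric matrices $B=\mathrm{diag}(B_1,\dots,B_N)$ such that

$$0\preceq B_i\preceq MI_d\quad\forall i\in\mathcal V,\qquad \frac1N\sum_iB_i\succeq\frac M\kappa I_d.\tag{2}$$

Quadratic costs with these Hessians satisfy Assumption 1 of [1]. Their errors in (1) evolve on $\mathbb R^{Nd}\times S^\perp$ by

$$\mathbf x^+=(B+D)^{-1}(K\mathbf x-\mathbf q),\qquad\mathbf q^+=\mathbf q+L\mathbf x^+.\tag{3}$$

Let $\varrho(B)$ be the spectral radius of (3). The *time constant* of the tuning is

$$\tau=\Big(1-\max_{B\in\mathcal B}\varrho(B)\Big)^{-1}\ge1,$$

with $\tau=\infty$ if the maximum is at least one. The tuning may depend on $\mathcal G,M,\kappa,d$, but not on $B$.

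Suitable linear terms in the costs produce any initial error, even from $\mathbf x^0=\mathbf q^0=0$. A lower bound on $\tau$ thus limits every linear rate guarantee for this class, whatever its norm or prefactor.

Upper bounds on $\tau$ also apply locally to nonquadratic costs. If $\nabla^2f$ is continuous at the optimum and belongs to $\mathcal B$ there, then (3) is the derivative of (1) at its fixed point. By Ostrowski's theorem [14], if $\tau<\infty$, nearby iterates converge with asymptotic factor at most $1-1/\tau$.

Multiplying $B,L,D$ by a common positive number does not change $\varrho$. We therefore set $M=1$. The general lower bound uses the following assumption.

**Assumption 1.** *We have $\kappa\ge12$, and one of the following holds:*

*(a) $d\ge2$ and each $D_i$ is a multiple of $I_d$, possibly a different one at each node.*

*(b) $d\ge N^2$.*

## III. The Backbone Tuning

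For $s\ne0$, define

$$Z_B(s)=sK+B+L/s.$$

Let $z\notin\{0,1\}$ and $s=1-1/z$. The eigenvalue equations for (3) reduce to $\mathbf q=L\mathbf x/s$ and $Z_B(s)\mathbf x=0$. Hence

$$z=\frac1{1-s}\ \text{ is an eigenvalue of (3)}\iff Z_B(s)\text{ is singular}.\tag{4}$$

This also holds for complex $B$ with $B+D$ invertible.

By (4), SoPro has the characteristic equation of the backward Euler scheme for $K\ddot{\mathbf x}+B\dot{\mathbf x}+L\mathbf x=0$. The scheme itself damps a vibration of small frequency $\omega$ at a rate of order $\omega^2$. Any faster decay must come from $B$.

A path with $\ell$ edges has low frequencies spaced about $1/\ell$ apart. Suitably weighted trees of depth $\sqrt\ell$ with fixed roots have frequencies of order at least $1/\sqrt\ell$, which the scheme damps within about $\ell$ steps. We combine these two structures.

**Definition 1.** *Let $\ell\ge1$ and $c\ge1$. An $(\ell,c)$-backbone of $\mathcal G$ is a simple path $v_0,\dots,v_\ell$ together with disjoint trees $T_0,\dots,T_\ell\subseteq\mathcal G$ that cover $\mathcal V$. Each $T_j$ is rooted at $v_j$, has at most $cN/\ell$ nodes, and has depth at most $c\sqrt\ell$.*

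**Algorithm 1** Backbone tuning

1. Set $\rho=1$ and give each path edge the weight $N$.
2. Give each tree edge a weight equal to the number of nodes in its tree that it separates from the root.
3. Give all other edges a small weight $\eta>0$.
4. Set $D_i=2w_iI_d$ for every $i\in\mathcal V$.

This changes only the parameters of (1), so the cost of an iteration is that of SoPro.

## IV. Convergence Analysis

### A. A Lower Bound for All Tunings

Call $B\in\mathcal B$ *interior* if $B\preceq\frac23I$ and $\frac1N\sum_iB_i\succeq\frac16I_d$. A small spectral radius for one matrix does not control its resolvent. The first lemma shows that a small spectral radius on all of $\mathcal B$ does.

**Lemma 1.** *Suppose $\tau<\infty$.*

*(a) For every $i$, $D_i\succ\frac34w_iI_d$.*

*(b) If $\kappa\ge12$, $B$ is interior and $0<\omega\le1/(3\sqrt\tau)$, then*
$$\|D^{1/2}Z_B(\mathrm i\omega)^{-1}D^{1/2}\|\le380\tau.$$

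*(c) If $\kappa\ge12$, then $w_i\ge1/(160\tau)$ for every $i$, and $\sum_iw_i\le27N\tau$.*

*Proof.* See Appendix A. □

The *frequencies* of a tuning are the $Nd$ numbers $\sqrt\lambda$, counted with multiplicity, for which $L\mathbf x=\lambda D\mathbf x$ has a nonzero solution. The next lemma constructs the hard Hessians.

**Lemma 2.** *Suppose Assumption 1 holds. Let $\mathcal X\subseteq\mathbb R^{Nd}$ be spanned by the eigenvectors whose frequencies lie in a given interval. If $\dim\mathcal X\ge2d$, then $B\mathbf y=0$ for some nonzero $\mathbf y\in\mathcal X$ and some interior $B$.*

*Proof.* See Appendix B. □

Together, these lemmas bound the number of low frequencies.

**Lemma 3.** *Suppose Assumption 1 holds and $\tau<\infty$. For $0<a\le1/(4\sqrt\tau)$, at most $2d(1+1200\tau a)$ frequencies lie in $[0,a]$.*

*Proof.* See Appendix C. □

Well separated nodes create many low frequencies, however the weights are chosen. This gives the main result.

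**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Suppose $\mathcal G$ has $J\ge2$ nodes at pairwise distance at least $R\ge1$. Then, under Assumption 1, every tuning satisfies*

$$\tau\ge c_0\min\Big\{JR,\ \frac{R^2}{\log^2N}\Big\}.\tag{5}$$

*Proof.* See Appendix D. □

Theorem 1 of [1] contracts a positive definite quadratic error measure by a factor $1-\delta$ per step. Any such $\delta$ that is valid throughout (2) satisfies $\delta\le2/\tau$. Thus (5) limits what sharper analysis and retuning can achieve together.

### B. Parameter Selection

**Theorem 2.** *Suppose $\mathcal G$ has an $(\ell,c)$-backbone. For all sufficiently small $\eta>0$ and all $d\ge1$, Algorithm 1 gives $\tau\le C\ell$, where $C$ depends only on $c$ and $\kappa$.*

*Proof.* See Appendix E. □

For comparison, we record what a constant proximal matrix achieves. Part (b) is the familiar square-root behavior of tuned ADMM, included only as a benchmark.

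**Proposition 1.** *Let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of $P$, and let $D=\|L\|I$.*

*(a) If $\rho$ is chosen so that $\lambda_L=1$, then $\tau\le25\kappa\chi$.*

*(b) If $\rho$ is chosen so that $\lambda_L=1/\sqrt{\kappa\chi}$, then $\varrho(B)\le1-1/(5\sqrt{\kappa\chi})$ for every $B\in\mathcal B$ with $B\succeq I/\kappa$.*

*Proof.* See Appendix F. □

The factor $\log^2N$ in (5) cannot be removed for general graphs. A bounded-degree expander has $R$ nodes at pairwise distance at least $R$, for some $R$ of order $\log N$. Yet part (a) gives $\tau=O(\kappa)$ there.

## V. Example: Grid Networks

Let $\mathcal G$ be the grid $\{1,\dots,n\}^\nu$, so that $N=n^\nu$.

**Corollary 1.** *Fix $\nu\ge1$ and $\kappa\ge12$. Let $\tau^\star$ be the infimum of $\tau$ over the tunings allowed by Assumption 1. There are $c_1,C_1>0$, depending only on $\nu$ and $\kappa$, such that*

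$$c_1\Big(\frac N{\log^{\nu-1}N}\Big)^{2/(\nu+1)}\le\tau^\star\le C_1N^{2/(\nu+1)}.$$

*Proof.* See Appendix G. □

The usual tunings are much slower, because their symmetry makes frequencies coincide. For $\nu\ge2$, let $U$ be the quarter turn $(i_1,i_2,\dots)\mapsto(i_2,n+1-i_1,\dots)$.

**Proposition 2.** *Let $\nu\ge2$ and $d\ge2$. Suppose each $D_i$ is a multiple of $I_d$, the tuning is invariant under $U$, and $\max p_{ij}\le\Gamma\min p_{ij}$. Then $\tau\ge(n^2-1)/(8\Gamma)$.*

*Proof.* See Appendix H. □

This covers every *uniform* tuning, meaning equal edge weights and $D$ a multiple of $I$. It also covers the degree-based weights of [1, Section V] with such a $D$. Equal weights give $\chi=\Theta(n^2)$, so we obtain Table I.

| Strongly convex | Tuning | Square grid | $\nu$-dimensional grid |
|---|---|---|---|
| Each local cost | Best uniform | $O(N^{1/2})$ | $O(n)$ |
| Only the sum | Best uniform | $\Theta(N)$ | $\Theta(n^2)$ |
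| Only the sum | Best overall | $N^{2/3+o(1)}$ | $n^{2\nu/(\nu+1)+o(1)}$ |

TABLE I. Time constants under Assumption 1, for fixed $\kappa$ and $\nu\ge2$.

## VI. Conclusion

Under Assumption 1, requiring strong convexity only of the sum slows SoPro polynomially on grids of dimension at least two, and no fixed tuning removes this loss. The backbone tuning attains the best possible exponent.

Several questions remain open. The bounds on the square grid differ by a factor $\log^{2/3}N$, and we do not know whether (5) is nearly attained on every graph. The lower bound does not cover $d=1$, or nonscalar blocks with $d<N^2$. For nonquadratic costs, our upper bounds are only local.

## Appendix

We repeatedly use $B+L\succ0$ for $B\in\mathcal B$, which follows from (2) and $\mathrm{Null}(L)=S$.

### A. Proof of Lemma 1

**Part (a).** Let $B\in\mathcal B$. We have $Z_B(1)=B+D\succ0$. For every other $s\in(0,2]$, $|1/(1-s)|\ge1$, so $Z_B(s)$ is nonsingular by (4). Continuity gives

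$$Z_B(2)=2K+B+\tfrac12L=2D+B-\tfrac32L\succ0.\tag{6}$$

Take $B_i=0$ and all other blocks equal to $I_d$. The $i$th diagonal block of (6) proves (a).

The remaining parts need two preparatory steps.

**Complex Hessians.** Let $B(t)=B'+tB''$ belong to $\mathcal B$ for all $t\in[-1,1]$. We claim that

$$\varrho(B'+\mathrm iB'')\le e^{-1/(5\tau)}.\tag{7}$$

On the strip $|\mathrm{Re}\,t|\le1$, the Hermitian part of $B(t)+D$ is positive definite. Hence (3) depends holomorphically on $t$.

Suppose (3) had an eigenvalue with $|z|>1$ for some $t$ in the strip. Then $|1-s|<1$, so $0<\mathrm{Re}\,s<2$ and $\mathrm{Re}(1/s)>\frac12$. Take a nonzero kernel vector $\mathbf x$ of $Z_{B(t)}(s)$. The real part of $\mathbf x^*Z_{B(t)}(s)\mathbf x=0$ gives

$$0\ge(\mathrm{Re}\,s)\|\mathbf x\|_K^2+\|\mathbf x\|^2_{B(\mathrm{Re}\,t)}+\tfrac12\|\mathbf x\|_L^2.$$

The right side is affine in $\mathrm{Re}\,s$. It is positive at $0$, and it is positive at $2$ by (6). This contradiction shows that $\varrho(B(t))\le1$ on the strip.

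The logarithm of the spectral radius of a holomorphic matrix function is subharmonic [15]. Hence so is

$$\log\varrho(B(t))+\tau^{-1}\cos\big(\tfrac\pi2\mathrm{Re}\,t\big)\,e^{-\frac\pi2\mathrm{Im}\,t}.$$

This function is nonpositive on the boundary of the upper half-strip, and its upper limit at infinity is nonpositive. By the maximum principle it is nonpositive at $t=\mathrm i$. Since $e^{-\pi/2}>\frac15$, (7) follows.

**A bounded transfer function.** Let $\kappa\ge12$, let $B$ be interior, and write $Z=Z_B$. By (4), the rational function $Z^{-1}$ has no nonzero pole in

$$\Omega=\{s:|1-s|<e^{1/(5\tau)}\}.$$

It has no pole at $0$ either, because $Z(s)\succeq B+L$ for small $s>0$. Put $G(s)=B^{1/2}Z(s)^{-1}B^{1/2}$. We claim that

$$\|G(s)\|\le4\qquad\forall s\in\Omega.\tag{8}$$

For real diagonal $E$ with $\|E\|\le\frac12$, the matrix $B_E=B^{1/2}(I+E)B^{1/2}$ lies in $\mathcal B$. Therefore (7) gives $\varrho(B_E)\le e^{-1/(5\tau)}$ for every complex diagonal $E$ with $\|E\|\le\frac14$.

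Suppose $\sigma=\|G(s)\|>4$ for some $s\in\Omega\setminus\{0,1\}$. We use the known fact that diagonal perturbations detect the norm of a complex symmetric matrix (cf. [16]). Since $G^T=G$, the Takagi factorization gives $u\ne0$ with $Gu=\sigma\bar u$. Set $E_{jj}=-u_j/(\sigma\bar u_j)$ when $u_j\ne0$, and $E_{jj}=0$ otherwise.

Then $\|E\|<\frac14$ and $(I+EG)u=0$. Consequently $Z_{B_E}(s)=Z(s)+B^{1/2}EB^{1/2}$ is singular. By (4), this contradicts the bound on $\varrho(B_E)$. Continuity extends (8) to $s=0,1$.

**Part (b).** Put $r=1/(10\tau)$ and $F(s)=D^{1/2}Z(s)^{-1}D^{1/2}$. On the disc $|s-\mathrm i\omega|\le r$ we have $|s|<1$ and

$$|1-s|\le1+\frac1{18\tau}+\frac1{10\tau}.$$

The disc therefore lies in $\Omega$. The Hermitian part of $sK+L/s$ is $(\mathrm{Re}\,s)(D+(|s|^{-2}-1)L)$. If $\mathrm{Re}\,s>0$, this gives $\|F(s)\|\le1/\mathrm{Re}\,s$.

If $\mathrm{Re}\,s<0$, put $A=|\mathrm{Re}\,s|D+B$. The Hermitian part of $Z-2B$ is at most $-A$. Hence $Y=(Z-2B)^{-1}$ exists and $\|A^{1/2}YA^{1/2}\|\le1$. Now use

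$$Z^{-1}=Y-2YBY+4YB^{1/2}GB^{1/2}Y.$$

Since $B\preceq A$, (8) yields $\|A^{1/2}Z^{-1}A^{1/2}\|\le19$. Thus $\|F(s)\|\le19/|\mathrm{Re}\,s|$ on both sides of the imaginary axis.

As in [17], multiply $F(\mathrm i\omega+\zeta)$ by $1+\zeta^2/r^2$. On $|\zeta|=r$, this factor has modulus $2|\mathrm{Re}\,\zeta|/r$. The maximum principle gives $\|F(\mathrm i\omega)\|\le38/r=380\tau$.

**Part (c).** Take $B=\frac12I$. By (8), $\|Z^{-1}\|\le8$ on $|s|\le r$, so Cauchy's estimate gives $\|(Z^{-1})'(0)\|\le80\tau$.

Relative to $S\oplus S^\perp$, the diagonal blocks of $Z$ are $\frac12I+s\bar D$ and $L/s+O(1)$, where $\bar D=\frac1N\sum_iD_i$. The other blocks are $O(s)$. Hence the diagonal blocks of $Z^{-1}$ are

$$2I-4s\bar D+O(s^2)\quad\text{and}\quad s(L|_{S^\perp})^{-1}+O(s^2).$$

It follows that $\|\bar D\|\le20\tau$ and $\lambda_L\ge1/(80\tau)$. Part (a) and the inequality $w_i\ge(1-1/N)\lambda_L$ complete the proof.

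### B. Proof of Lemma 2

For $\mathbf y\in\mathbb R^{Nd}$, let

$$C(\mathbf y)=\frac1N\sum_{i:\,y_i\ne0}\frac{y_iy_i^T}{\|y_i\|^2}.$$

It suffices to find a nonzero $\mathbf y\in\mathcal X$ with $\|C(\mathbf y)\|\le\frac34$. Indeed, let $B_i$ be $\frac23$ times the projector onto $y_i^\perp$. Then $B\mathbf y=0$ and $\frac1N\sum_iB_i=\frac23(I-C(\mathbf y))\succeq\frac16I$. This balancing of directions is in the spirit of [18].

Suppose instead that $\|C(\mathbf y)\|>\frac34$ for every nonzero $\mathbf y\in\mathcal X$. Each such vector then has more than $3N/4$ nonzero blocks.

For a nonzero $\mathbf x\in\mathcal X$, let $V=\mathrm{span}\{x_1,\dots,x_N\}$. Let $\mathcal X'$ consist of the members of $\mathcal X$ whose blocks all lie in $V^\perp$. We can choose $\mathbf x$ so that $\dim\mathcal X'>\dim V^\perp$:

- Under Assumption 1(a), $\mathcal X=\mathcal X_0\otimes\mathbb R^d$ with $\dim\mathcal X_0\ge2$. Choose $\mathbf x$ to be a product vector. Then $\dim\mathcal X'\ge2(d-1)>d-1$.
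- Under Assumption 1(b), choose any nonzero $\mathbf x$. At most $N^2$ linear constraints define $\mathcal X'$, so $\dim\mathcal X'\ge2d-N^2\ge d$.

Let $e\in V$ be a top unit eigenvector of $C(\mathbf x)$. For a unit vector $\mathbf x'\in\mathcal X'$, the function

$$t\mapsto\frac1N\sum_{i:\,x_i\ne0}\frac{\|x_i\|^2}{\|x_i\|^2+t^2\|x_i'\|^2},\qquad t\ge0,$$

decreases strictly from above $\frac34$ to below $\frac14$. It equals $\frac12$ at a unique point $t(\mathbf x')$, which is continuous and even in $\mathbf x'$.

Put $\mathbf y=\mathbf x+t(\mathbf x')\mathbf x'$. The component of $C(\mathbf y)e$ in $V^\perp$ is

$$\frac1N\sum_{i:\,x_i\ne0}\frac{t(\mathbf x')\langle x_i,e\rangle\,x_i'}{\|x_i\|^2+t(\mathbf x')^2\|x_i'\|^2},$$

which is continuous and odd in $\mathbf x'$. By the Borsuk–Ulam theorem it vanishes for some $\mathbf x'$.

For this choice, $C(\mathbf y)$ has trace $\frac12$ on $V$ and trace at most $\frac12$ on $V^\perp$. Its compression to $\mathbb Re\oplus V^\perp$ is block diagonal, and so has norm at most $\frac12$. Its trace on $V\cap e^\perp$ is at most that of $C(\mathbf x)$, which is below $\frac14$.

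The norm of a positive semidefinite matrix is at most the sum of the norms of two complementary diagonal blocks. Thus $\|C(\mathbf y)\|<\frac34$, a contradiction.

### C. Proof of Lemma 3

Put $\epsilon=1/(1200\tau)$. We show that $[a-\epsilon,a]$ contains fewer than $2d$ frequencies whenever $0<a\le1/(4\sqrt\tau)$. Covering $[0,a]$ by $\lceil a/\epsilon\rceil$ intervals of this form then proves the lemma.

Otherwise, take $\mathbf y$ and $B$ from Lemma 2, and let $\omega=a/\sqrt{1-a^2}\le1/(3\sqrt\tau)$. Since $B\mathbf y=0$,

$$Z_B(\mathrm i\omega)\mathbf y=\mathrm i(\omega+1/\omega)(a^2D-L)\mathbf y.$$

Expanding $\mathbf y$ in $D$-orthogonal eigenvectors gives

$$\|Z_B(\mathrm i\omega)\mathbf y\|_{D^{-1}}\le2a\epsilon(\omega+1/\omega)\|\mathbf y\|_D=2\epsilon\sqrt{1+\omega^2}\,\|\mathbf y\|_D\le3\epsilon\|\mathbf y\|_D.$$

Lemma 1(b) now gives $1\le1140\tau\epsilon=0.95$, which is false.

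### D. Proof of Theorem 1

The open balls of radius $R/2$ around the $J$ given nodes are disjoint, and each has at least $R/2$ nodes. Thus $JR\le2N$, and we may assume $\tau\le N$. We construct test functions from graph distances, as in [19], and count them at each frequency scale.

**Shells.** Put $r=\lceil20\sqrt\tau\rceil$ and $m=\lfloor R/(2r)\rfloor-1$. If $m<1$, then $R=O(\sqrt\tau)$ and we are done.

Otherwise, fix one of the $J$ centers. For $0\le j\le m$, let shell $j$ consist of the nodes whose distance from it lies in $[jr,(j+1)r)$. The shells are nonempty, and shells of different centers are disjoint. Let $V_j$ be the sum of $w_i$ over shell $j$, and put

$$a_j=2\lfloor\log_4V_j\rfloor+(j\bmod2).$$

Then $2^{a_j-1}\le V_j<2^{a_j+2}$ and $a_j\ne a_{j+1}$. By Lemma 1(c) and $\tau\le N$, there is a positive integer $H=O(\log N)$ such that $\max_ja_j-\min_ja_j\le H$ for every center.

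**Peaks.** A *peak* is a pair $(\mathcal I,b)$, where $b$ is an integer and $\mathcal I=\{j_1,\dots,j_2\}\subseteq\{1,\dots,m-1\}$, such that

$$a_j\ge b\ \ (j\in\mathcal I),\qquad a_{j_1-1}<b,\qquad a_{j_2+1}<b.$$

Its *height* is $h=\max_{j\in\mathcal I}a_j-b\in\{0,\dots,H-1\}$.

Let $c_b$ count the indices $j$ for which exactly one of $a_j,a_{j+1}$ is at least $b$. There are at least $c_b/2-1$ peaks at level $b$. At most $H$ of the $c_b$ are nonzero, and $\sum_bc_b=\sum_j|a_{j+1}-a_j|\ge m$. Hence each center has at least $m/2-H$ peaks.

Distinct peaks with the same center and height have intervals that are disjoint and not adjacent. To see this, suppose that $(\mathcal I,b)$ and $(\mathcal I',b')$ overlap or are adjacent, with $b\le b'$. Then $\mathcal I'\subseteq\mathcal I$. Equal heights force $b=b'$, and therefore $\mathcal I=\mathcal I'$.

**Test functions.** For each peak, let $\phi:\mathcal V\to[0,1]$ be the following function of the distance from the center. It equals $1$ on the shells in $\mathcal I$. On both sides it falls by $1/r$ per unit of distance until it reaches $0$.

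Each edge on which $\phi$ changes has an endpoint in shell $j_1-1$ or $j_2+1$. Consequently

$$\rho\,\phi^TP\phi\le\frac{V_{j_1-1}+V_{j_2+1}}{r^2}\le\frac{2^{b+2}}{r^2},\qquad\sum_{j\in\mathcal I}V_j\ge2^{b+h-1}.$$

Let $n_h$ be the number of peaks of height $h$ over all centers. Among their test functions, at most two change on any one edge. Each also vanishes on the shells where another equals $1$. By Lemma 1(a), the vectors $\phi\otimes e$ with $e\in\mathbb R^d$ span a space of dimension $dn_h$ on which

$$\|\mathbf x\|_L^2\le2\cdot\frac43\cdot\frac{8\cdot2^{-h}}{r^2}\|\mathbf x\|_D^2\le\frac{2^{-h}}{16\tau}\|\mathbf x\|_D^2.$$

The min-max principle and Lemma 3 give $n_h\le2+600\cdot2^{-h/2}\sqrt\tau$. Summing over $h$ yields

$$J(m/2-H)\le2H+2100\sqrt\tau.$$

Finally, recall that $R\le2r(m+2)$. If $m<8H$, then $R=O(\sqrt\tau\log N)$. If $m\ge8H$, the last display and $J\ge2$ give $Jm/4\le2100\sqrt\tau$, so $JR=O(\tau)$. Either case proves (5).

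### E. Proof of Theorem 2

We first describe the slow eigenvalues that remain possible when $K\succeq0$.

**Lemma 4.** *Let $B\in\mathcal B$, $K\succeq0$ and $0<\delta\le\frac14$. Suppose $2\delta<\lambda_L$ and $2\delta\sum_iD_i\prec(N/\kappa)I_d$. If $\varrho(B)>1-\delta$, then there are $s$ and $\mathbf x$ with $\mathrm{Im}\,s>0$ and $\|\mathbf x\|_K>0$ such that*

$$(s^2K+sB+L)\mathbf x=0,\qquad|s|^2\le4\delta,\qquad\max\{\|\mathbf x\|_B^2,\|\mathbf x\|_L^2\}\le4\delta\|\mathbf x\|_K^2.\tag{9}$$

*Proof.* The number $1$ is not an eigenvalue of (3). An eigenvector would have $\mathbf x\in S$ and $B\mathbf x=-\mathbf q\in S^\perp$, which (2) excludes.

Thus (4) gives $s\ne0$ and $\mathbf x\ne0$ that satisfy the equation in (9), with $|1-s|^2<(1-\delta)^{-2}\le1+4\delta$. In particular,

$$s^2\|\mathbf x\|_K^2+s\|\mathbf x\|_B^2+\|\mathbf x\|_L^2=0.$$

The coefficients are nonnegative and not all zero, so $\mathrm{Re}\,s\le0$. It follows that $|\mathrm{Re}\,s|\le2\delta$ and $|s|^2\le4\delta$.

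For real $s\in[-2\delta,0)$, the matrix $s^2K+sB+L$ is negative definite on $S$ and positive definite on $S^\perp$. It is therefore nonsingular, so our $s$ is not real. Hence $\|\mathbf x\|_K>0$, and the formulas for the sum and product of the roots give

$$\|\mathbf x\|_B^2=2|\mathrm{Re}\,s|\,\|\mathbf x\|_K^2,\qquad\|\mathbf x\|_L^2=|s|^2\|\mathbf x\|_K^2.$$

Conjugating if necessary makes $\mathrm{Im}\,s>0$. □

We now prove the theorem, first for $\eta=0$. Put $A=N/\ell$ and $\delta=\epsilon/\ell$. The constants in $\lesssim$ and $\gtrsim$ depend only on $c$ and $\kappa$, and $\epsilon>0$ is small in terms of them.

Split $L=L_P+L_T$ and $K=K_P+K_T$ into the contributions of path edges and tree edges. An edge $\{i,j\}$ contributes $p_{ij}\|x_i-x_j\|^2$ to the form $L$ and $p_{ij}\|x_i+x_j\|^2$ to the form $K$. In particular, $K\succeq0$.

For a vector $y$ on the path, let $\hat y$ be its extension that is constant on each tree. Write $\mathbf x=\hat y+\mathbf u$, where $\mathbf u$ vanishes on the path, and put $E=\|\mathbf u\|_{L_T}^2$.

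**Tree estimates.** Let $E_j$ be the unweighted sum of the squared increments of $\mathbf u$ on the route from node $j$ to its root. The choice of weights gives $E=\sum_jE_j$. Every node $i$ on that route satisfies $\|u_i\|^2\le c\sqrt\ell\,E_j$. Summing over routes and using the bound on tree sizes, we obtain

$$\|\mathbf u\|^2\lesssim\sqrt\ell E,\quad\|\mathbf u\|_{K_T}^2\lesssim\ell E,\quad\|\hat y\|^2\lesssim A\|y\|^2,\quad\|\hat y\|_{K_T}^2\lesssim A\sqrt\ell\|y\|^2.\tag{10}$$

The smallest nonzero eigenvalue of $L_P$ is of order $N/\ell^2$. With (10), this gives $\lambda_L\gtrsim1/\ell$. Also $\|\sum_iD_i\|\lesssim N\ell$. Lemma 4 therefore applies for small $\epsilon$.

Suppose $\varrho(B)>1-\delta$, and take $s,\mathbf x$ as in (9). Since $E\le\|\mathbf x\|_L^2$,

$$\|\mathbf x\|_K^2\lesssim N\|y\|^2+\ell E\le N\|y\|^2+4\epsilon\|\mathbf x\|_K^2.$$

Hence $y\ne0$, and we normalize $\|y\|=1$. Then $\|\mathbf x\|_K^2\lesssim N$, so

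$$\|\mathbf x\|_B^2\lesssim\epsilon A,\qquad|s|\lesssim\sqrt{\epsilon/\ell}.\tag{11}$$

**The trees follow their roots.** Multiply the equation in (9) by $\mathbf u^*$. By (10) and (11),

$$E\le|s|^2\|\mathbf u\|_{K_T}\|\mathbf x\|_{K_T}+|s|\,\|\mathbf u\|\,\|\mathbf x\|_B\lesssim\epsilon E+\epsilon\sqrt{EA}\,\ell^{-1/4}.$$

Thus $E\lesssim\epsilon^2A/\sqrt\ell$, and

$$\|\mathbf u\|^2\lesssim\epsilon^2A,\qquad\|\mathbf x\|_{K_T}^2\lesssim A\sqrt\ell.\tag{12}$$

**The path is close to a single mode.** Multiply the same equation by $\hat v^*$, where $v$ is any unit vector on the path. Since $L_T\hat v=0$,

$$|v^*(s^2K_P+L_P)y|\le|s|^2\|\hat v\|_{K_T}\|\mathbf x\|_{K_T}+|s|\,\|\hat v\|\,\|\mathbf x\|_B\lesssim\sqrt\epsilon\,|s|A.\tag{13}$$

On the path, $D_P=K_P+L_P$ is diagonal with entries in $[2N,4N]$. For $0\le k\le\ell$, let $\theta_k=\pi k/(2\ell)$ and $\phi_k(j)=\cos(2j\theta_k)$. In each of the $d$ coordinates, the $\phi_k$ form a $D_P$-orthogonal basis, and

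$$(s^2K_P+L_P)\phi_k=(s\cos\theta_k+\mathrm i\sin\theta_k)(s\cos\theta_k-\mathrm i\sin\theta_k)D_P\phi_k.$$

Since $\mathrm{Im}\,s>0$ and $|s|\le1$, the first factor has modulus at least $|s|$. The second has modulus at least $|\sin(\theta_k-\vartheta)|$, where $\vartheta=\arctan(\mathrm{Im}\,s)$.

Let $k_0$ minimize $|\theta_k-\vartheta|$. For every other $k$, the product has modulus at least $|s|/(2\ell)$. Therefore (13) gives

$$y=\phi_{k_0}\otimes e+y',\qquad e\in\mathbb C^d,\qquad\|y'\|\lesssim\sqrt\epsilon.$$

In particular, $\|e\|^2\gtrsim1/\ell$. By (10)–(12),

$$\sum_{j=0}^\ell\phi_{k_0}(j)^2\sum_{i\in T_j}e^*B_ie=\|\mathbf x-\mathbf u-\hat y'\|_B^2\lesssim\epsilon A.\tag{14}$$

**A single mode cannot avoid the curvature.** Let $\beta=1/(4c\kappa)$. Since $\theta_0=0$, we have $\theta_{k_0}\le2\vartheta\lesssim\sqrt\epsilon$. Thus $k_0\le\beta\ell$ for small $\epsilon$.

The function $\phi_{k_0}$ has $k_0$ zeros in $[0,\ell]$. Its modulus is below $\beta$ only within an interval of length $\beta\ell/k_0$ around each zero. Hence $|\phi_{k_0}(j)|<\beta$ for at most $\beta\ell+k_0\le2\beta\ell$ integers $j$. The corresponding trees contain at most $N/(2\kappa)$ nodes.

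By (2), the left side of (14) is therefore at least $\beta^2N\|e\|^2/(2\kappa)\gtrsim A$. This contradicts (14) for small $\epsilon$. We conclude that $\varrho(B)\le1-\epsilon/\ell$ on $\mathcal B$ when $\eta=0$.

**Positive weights.** By continuity and compactness, all sufficiently small $\eta>0$ give $\varrho(B)\le1-\epsilon/(2\ell)$ on $\mathcal B$, for every $d\le2N$.

For larger $d$, take a kernel vector of $Z_B(s)$. Compress each $B_i$ to the span of the real and imaginary parts of that vector's blocks. This preserves (2) and the singularity of $Z_B(s)$, and leaves dimension at most $2N$. The same bound thus holds for every $d$.

### F. Proof of Proposition 1

In both parts, $0\preceq K\preceq\|L\|I$, and the hypotheses of Lemma 4 hold for the stated $\delta$. It remains to exclude (9).

For (a), take $\delta=1/(25\kappa\chi)$. Write $\mathbf x=\bar{\mathbf x}+\mathbf x_\perp$ with $\bar{\mathbf x}\in S$ and $\mathbf x_\perp\in S^\perp$. Then

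$$\|\mathbf x_\perp\|^2\le\|\mathbf x\|_L^2,\qquad\|\bar{\mathbf x}\|^2/\kappa\le\|\bar{\mathbf x}\|_B^2\le2\|\mathbf x\|_B^2+2\|\mathbf x_\perp\|^2.$$

So (9) would give $\|\mathbf x\|^2\le3\kappa\|\mathbf x\|_{B+L}^2\le24\kappa\chi\delta\|\mathbf x\|^2<\|\mathbf x\|^2$.

For (b), take $\delta=1/(5\sqrt{\kappa\chi})$. Here $\|L\|=\sqrt{\chi/\kappa}$, so (9) would give $1/\kappa\le4\delta\sqrt{\chi/\kappa}=4/(5\kappa)$.

### G. Proof of Corollary 1

**Lower bound.** Since $\tau\ge1$, we may assume that $n$ is large. Let $R=\lceil(N\log^2N)^{1/(\nu+1)}\rceil<n$. The nodes whose coordinates are all congruent to $1$ modulo $R$ are at pairwise distance at least $R$. Their number is at least $\max\{2,N/R^\nu\}$. Substitution in (5) gives the claim.

**Upper bound.** For $\nu=1$, the graph is its own backbone. For $\nu\ge2$, let $r=\lceil N^{1/(\nu+1)}\rceil\le n$, and split $\{1,\dots,n\}$ into intervals with lengths in $[r,2r)$. This partitions $\{1,\dots,n\}^{\nu-1}$ into boxes.

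The least corners of the boxes form a coarse grid. Order them along a Hamiltonian path of that grid. For each corner $g$ in this order, traverse the column $\{1,\dots,n\}\times\{g\}$, alternating the direction. Join consecutive columns by a straight segment in the end layer just reached. The result is a simple path of length

$$\ell=\Theta(N/r^{\nu-1})=\Theta(r^2).$$

Every cell $\{t\}\times\text{box}$ meets this path, has at most $(2r)^{\nu-1}$ nodes, and has diameter at most $2\nu r$. Inside each cell, take a breadth-first forest rooted at the path nodes in that cell. We obtain an $(\ell,c)$-backbone with $c$ depending only on $\nu$. Theorem 2 completes the proof.

### H. Proof of Proposition 2

Assume $\tau<\infty$, and regard $L$ and $D$ as $N\times N$ matrices. Both preserve the space

$$\mathcal U=\{v\in\mathbb C^N:v_{U(i)}=\mathrm i\,v_i\ \ \forall i\}.$$

This space contains no nonzero constant vector. It contains the vector $\zeta$ given by $\zeta_i=(i_1-\frac{n+1}2)-\mathrm i(i_2-\frac{n+1}2)$. By Lemma 1(a),

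$$\|\zeta\|_L^2\le\frac N2\max_iw_i,\qquad\|\zeta\|_D^2\ge\frac{N(n^2-1)}8\min_iw_i.$$

Since $\max_iw_i\le2\Gamma\min_iw_i$, there is a nonzero $v\in\mathcal U$ with $Lv=\lambda Dv$ and $0<\lambda\le8\Gamma/(n^2-1)$. If $\lambda\ge1$, the claim follows from $\tau\ge1$.

Otherwise, put $x_i=(\mathrm{Re}\,v_i,\mathrm{Im}\,v_i,0,\dots,0)^T$, and let $B_i$ be the projector onto $x_i^\perp$. The vectors $x_i$ and $x_{U(i)}$ are orthogonal, so $B_i+B_{U(i)}\succeq I_d$. Hence $B\in\mathcal B$.

We have $Z_B(\mathrm i\omega)\mathbf x=0$ for $\omega^2=\lambda/(1-\lambda)$. By (4), $\varrho(B)\ge\sqrt{1-\lambda}\ge1-\lambda$. Therefore $\tau\ge1/\lambda\ge(n^2-1)/(8\Gamma)$.
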